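# Cluster Variational Method: a worst-case complexity threshold for the diluted 2D Ising spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition function of a 2D Ising spin glass in zero field can be computed in polynomial time. We ask whether the same is true of its Bethe and plaquette (Kikuchi) approximations, defined by the global minimum of the variational free energy. We consider the square and triangular lattices with couplings $|J|\le1$, zero couplings allowed, and prove that each approximation has a sharp worst-case threshold $T_*$. For $T\ge T_*$ the minimum is paramagnetic and can be computed in almost linear time. For every fixed $T<T_*$ and $\varepsilon>0$, estimating it on $N$ spins with additive error $N^{1-\varepsilon}$ is NP-hard. We find $T_*$ exactly for the Bethe approximation. For the Kikuchi approximation we prove $2.425<T_*<2.707$ (square) and $3.915<T_*<4.256$ (triangular). Below the ferromagnetic critical temperature of either approximation, the couplings $0,\pm1$ are enough for hardness.

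## I. Introduction

Since the work of Kasteleyn and Fisher [1] it has been known that the partition function of a planar Ising model in zero field is a Pfaffian, whatever the couplings. The 2D spin glass is therefore solvable in polynomial time, although a field or a second layer makes its ground state problem NP-hard [2]. This has made it a standard benchmark for the Bethe approximation and for Kikuchi's Cluster Variational Method (CVM) [3]. Their stationary points are the fixed points of Belief Propagation (BP) and of Generalized Belief Propagation (GBP) [4].

Lage-Castellanos, Mulet, Ricci-Tersenghi and Rizzo [5] compared the disorder-averaged CVM with BP and GBP on single instances of this model, continuing the work in [6, 7]. They observed magnetized solutions well above the predicted spin glass temperature. Following Zhou and Wang [8], they attributed them to regions of low frustration. Each such region can point in two directions, so minimizing the free energy requires choosing all the orientations together. This suggests a question that, to our knowledge, has not been asked: *on this exactly solvable model, is the approximation as easy to compute as the exact answer?*

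Known results do not settle it. BP has a unique fixed point at high temperature [9]. Approximate stationary points of the Bethe free energy can be found in polynomial time on sparse graphs [10], and its global minimum has a fully polynomial approximation scheme for ferromagnets [11]. On the negative side, the naive mean-field free energy is NP-hard to approximate on general graphs [12]. Hardness is also known for true partition functions of two-spin systems, on regular graphs [13] and on planar graphs with fields [14, 15]. In all these negative results the exact model is itself hard.

The goal of this work is to answer the question on the square and triangular lattices, in the worst case over couplings $|J|\le1$. We prove a dichotomy. At a given temperature, either every sample has a paramagnetic minimum, and then the Dual algorithm of [7] computes the Kikuchi free energy, or the computation is NP-hard. Using a region with two phases as one bit is a familiar idea in hardness proofs [13, 14]. Here the phases are created by the approximation, and two further things must be proved: that their magnetization can be read from outside the region, and that their interactions can cross in the plane.

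Section II defines the problem and states the theorem. In Section III we study the paramagnetic solution and bound the threshold. In Section IV we eliminate the plaquette fields from the GBP equations and show that magnetization always reaches the boundary. Section V contains the reduction, and Section VI the conclusions. An estimate for long chains is left to the Appendix.

## II. The CVM free energy of a single instance

The square lattice is $\mathbb Z^2$. We draw the triangular lattice as $\mathbb Z^2$ with additional links in the direction $(1,-1)$. The coordination number and the plaquette size are $(z,p)=(4,4)$ and $(6,3)$ respectively. We write $\beta=1/T$ and $t=\tanh\beta$.

A *sample* is a finite set $A$ of $N$ sites, with a coupling $J_e\in[-1,1]$ on each link $e=(ij)\subset A$. Its Hamiltonian is $-\sum_eJ_es_is_j$. A *box* is a sample with $A=\{1,\dots,L\}^2$.

Beliefs are probability distributions $b_r$ on the sites, links and plaquettes $r\subset A$, compatible under marginalization. Let $S_r$ be the entropy of $b_r$, and put

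$$m_i=\langle s_i\rangle,\qquad I_e=S_i+S_j-S_e,\qquad \Delta_P=S_P-\sum_{i\in P}S_i+\sum_{e\subset P}I_e .$$

The Bethe and Kikuchi free energies, multiplied by $-\beta$, are

$$\Phi^{B}=\sum_e\big(\beta J_e\langle s_is_j\rangle-I_e\big)+\sum_iS_i,\qquad \Phi^{K}=\Phi^{B}+\sum_{P\subset A}\Delta_P . \tag{1}$$

In the Bethe case there are no plaquette beliefs. On a torus the entropy in $\Phi^K$ takes the usual form $\sum_PS_P-\sum_eS_e+\sum_iS_i$.

We write $\Phi$ for either functional. The quantity to be computed is $\Phi^*=\max_b\Phi(b)$. Beliefs are *paramagnetic* if all $m_i=0$, and *magnetized* otherwise. Define

$$\beta_*=\sup\{\beta:\ \text{every sample has a paramagnetic maximizer}\}.$$

The following table lists the constants we need. Here $t_c$ is the critical point of the pure ferromagnet in the given approximation.

| lattice | Bethe: $t_0=t_c$ | Kikuchi: $t_0$ | Kikuchi: $t_c$ |
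|---|---|---|---|
| square | $1/3$ | $1/\sqrt8$ | $(\sqrt{17}-1)/8$ |
| triangular | $1/5$ | $3/13$ | $1/4$ |

**Theorem.** *Fix one of the two lattices, one of the two approximations, and $\beta>0$. There is no external field.*

*(a) If $\beta\le\beta_*$, then on every sample $\Phi^*$ can be computed with error $\delta<1/2$ using $O(N\log(N/\delta))$ evaluations of elementary functions.*

*(b) If $\beta>\beta_*$, there is a finite set of rationals in $[-1,1]$, containing $0,\pm1$ and depending on $\beta$, with the following property. For every $\varepsilon>0$, estimating $\Phi^*$ with additive error $N^{1-\varepsilon}$, on boxes with couplings in this set, is NP-hard under polynomial-time Turing reductions.*

*(c) One has $t_0\le\tanh\beta_*\le t_c$. If $t>t_c$, the set in (b) can be taken to be $\{0,\pm1\}$.*

### A. Empty sites and stationarity

Place $A$ in a torus $\mathbb T$ much larger than its diameter, and set all new couplings to zero. Since the CVM entropy is not concave, we must check that the new sites play no role.

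**Lemma 1.** *All beliefs on $\mathbb T$ satisfy $\Phi_{\mathbb T}(b)\le\Phi_A(b|_A)+|\mathbb T\setminus A|\ln2$. All beliefs on $A$ have an extension that attains equality and in which the new spins are independent and uniform.*

*Proof.* The Bethe case follows from $I_e\ge0$. In the Kikuchi case write $S_r=S_{r\cap A}+\tilde S_r$, where $\tilde S_r$ is the entropy of the spins in $r\setminus A$ given those in $r\cap A$.

Shearer's inequality [16] says that if a family of sets covers each variable twice, their entropies add up to at least twice the joint entropy. Each site of $P\setminus A$ lies in two links of $P$, and conditioning reduces entropy, so $\tilde S_P\le\frac12\sum_{e\subset P}\tilde S_e$. The terms $\tilde S_r$ therefore contribute at most $\sum_{i\notin A}S_i\le|\mathbb T\setminus A|\ln 2$.

If $P\not\subset A$, the links in $P\cap A$ form a forest, so

$$S_{P\cap A}\le\sum_{i\in P\cap A}S_i-\sum_{e\subset P\cap A}I_e .$$

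Hence the terms $S_{r\cap A}$ contribute at most the entropy in (1). For equality, take the new spins independent and uniform, and take the Markov distribution on each forest. ∎

From now on, maximizers are extended to $\mathbb T$ in this way. The next lemma is known for the Bethe approximation [4].

**Lemma 2.** *Every maximizer of a sample has strictly positive beliefs.*

*Proof.* Let $b^i$ be obtained from the maximizer $b$ by flipping $s_i$. For $r\ni i$, let $w_r$ be the mass that $b^i_r$ gives to the zeros of $b_r$. By marginalization, $w_P\ge w_e\ge w_i\ge0$ whenever $i\in e\subset P$.

Replacing $b$ by $(1-\lambda)b+\lambda b^i$ changes $\Phi$ by $W\lambda\ln(1/\lambda)+O(\lambda)$, where

$$W^B=w_i+\sum_{e\ni i}(w_e-w_i),\qquad W^K=w_i+\tfrac12\sum_{e\ni i}\sum_{P\supset e}(w_P-w_e).$$

Maximality forces $W=0$. Thus $w_i=0$, and all site beliefs are positive. Moreover, all the $w_e$ and $w_P$ around a given site are equal.

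Suppose one link at $i$ has a positive belief. Then this common value is zero, so the support of each $b_r$ with $r\ni i$ is invariant under flipping $s_i$. Since site beliefs are positive, every link at $i$ has a positive belief. Links outside $A$ have positive beliefs, so the conclusion spreads to all of $\mathbb T$. Finally, the support of each $b_P$ is invariant under all single flips, and is therefore full. ∎

A maximizer is thus a stationary point. Take as coordinates the averages of the products $s_X=\prod_{i\in X}s_i$. The derivative of $-S_r$ with respect to $\langle s_X\rangle$ is the coefficient of $s_X$ in $\ln b_r$. A subset of a plaquette that is neither a site nor a link lies in no other region, so its coefficient vanishes. Therefore

$$b_i\propto e^{h_is_i},\qquad b_e\propto e^{K_es_is_j+\theta_{e,i}s_i+\theta_{e,j}s_j},\qquad b_P\propto \exp\Big(\sum_{e\subset P}K_{P,e}s_is_j+\sum_{i\in P}\theta_{P,i}s_i\Big).$$

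If $P,P'$ are the two plaquettes containing $e$, the remaining Kikuchi equations are

$$K_{P,e}+K_{P',e}-K_e=\beta J_e,\qquad \sum_{P\ni i}\theta_{P,i}-\sum_{e\ni i}\theta_{e,i}+h_i=0 . \tag{2}$$

The Bethe equations are $K_e=\beta J_e$ and $\sum_{e\ni i}\theta_{e,i}=(z-1)h_i$.

We will also use that an Ising measure with pair couplings has all magnetizations zero only if all its fields vanish. Indeed, its log partition function is even and strictly convex in the fields.

## III. Bounds on the threshold from the paramagnetic solution

The paramagnetic Bethe solution is explicit, and its value is $N\ln2+\sum_e\ln\cosh\beta J_e$. In the Kikuchi case, (2) and marginalization reduce to the Dual equations of [7]:

$$K_{P,e}=\beta J_e+\operatorname{arctanh}\prod_{f\subset P',\,f\ne e}\tanh K_{P',f}. \tag{3}$$

Let

$$u(K,h)=\operatorname{arctanh}(\tanh K\tanh h)=\tfrac12\ln\frac{\cosh(h+K)}{\cosh(h-K)} .$$

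The last term of (3) has the form $u(K_1,K_2)$ or $u(u(K_1,K_2),K_3)$. Since

$$|\partial_Ku|+|\partial_hu|=\tanh(|K|+|h|),$$

the right side of (3) has Lipschitz constant at most $\tanh 2R$ in the maximum norm on the cube $|K|\le R$. So (3) has at most one solution. If it has one, the iterates from any starting point stay bounded, and therefore converge to it.

For $t<2/z$, define $x=x(t)\in(0,1)$ by

$$t=\frac{x}{1+x^2}\quad\text{(square)},\qquad t=\frac{x}{1+x+x^2}\quad\text{(triangular)}. \tag{4}$$

This is (3) for the homogeneous ferromagnet, with $x=\tanh K$. For any sample the cube $|\tanh K_{P,e}|\le x$ is invariant under (3), so it contains a solution.

### A. High temperatures

We need a two-spin inequality of hypercontractive type [17]. Let $\mu\propto e^{Ks_1s_2+\theta_1s_1+\theta_2s_2}$ with $|\tanh K|\le y$, and let $\nu$ be any distribution. Write $D_X$ for the relative entropy of $\nu$ with respect to $\mu$ on the spins in $X$. Then

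$$D_1+D_2\le(1+y)D_{12}. \tag{5}$$

To prove this, fix the magnetizations of $\nu$. The minimum of $D_{12}$ is attained by changing only the fields of $\mu$. As a function of the magnetizations, this minimum has Hessian $C^{-1}$, where $C$ is the covariance matrix of the minimizing measure. The Hessian of $D_1+D_2$ is $(\operatorname{diag}C)^{-1}$. For any fields $\theta_1',\theta_2'$, the correlation coefficient has modulus

$$\frac{|\sinh2K|}{\sqrt{(\cosh2K+\cosh2\theta_1')(\cosh2K+\cosh2\theta_2')}}\le|\tanh K| .$$

Hence $(1+y)C^{-1}\succeq(\operatorname{diag}C)^{-1}$. Both sides of (5) vanish to first order at $\mu$, so (5) follows.

We now apply (5) to conditional distributions and average, as in local-to-global proofs of entropy factorization [18].

**Proposition 3.** *If $t\le t_0$, every sample has a paramagnetic maximizer.*

*Proof.* Let $\mu$ be the paramagnetic solution on $\mathbb T$, and let $D_X$ now compare arbitrary beliefs $b$ with $\mu$. In the Bethe case, stationarity of $\mu$ gives

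$$\Phi(\mu)-\Phi(b)=\sum_{e}\Big[D_e-\frac{z-1}{z}(D_i+D_j)\Big].$$

By (5), this is nonnegative when $t\le1/(z-1)$.

In the Kikuchi case, let $d_k$ be the average of $D_X$ over the arcs $X$ of $k$ consecutive sites of a plaquette. Stationarity gives

$$\Phi(\mu)-\Phi(b)=\sum_P\Big(d_p-\frac p2\,d_2+\frac pz\,d_1\Big). \tag{6}$$

Note that $d_2\ge d_1$, and that every coupling of $\mu_P$ has $|\tanh K|\le x$.

*Triangle.* Condition on one spin and apply (5) to the other two. By the chain rule,

$$(1+x)(d_3-d_1)\ge2(d_2-d_1).$$

The term in (6) equals $(d_3-d_1)-\frac32(d_2-d_1)$. It is nonnegative if $x\le1/3$, that is, if $t\le3/13$.

*Square.* Given one spin, its two neighbours interact only through the fourth spin, so their effective coupling has $|\tanh K|\le x^2$. Given two adjacent spins, the other two have $|\tanh K|\le x$. Thus (5) gives

$$(1+x^2)(d_3-d_1)\ge2(d_2-d_1),\qquad (1+x)(d_4-d_2)\ge2(d_3-d_2).$$

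Combining the two,

$$d_4-d_2\ge\frac{2(1-x)}{1+x^2}\,(d_2-d_1).$$

The term in (6) equals $(d_4-d_2)-(d_2-d_1)$. It is nonnegative if $x\le\sqrt2-1$, that is, if $t\le1/\sqrt8$.

So $\mu$ maximizes $\Phi_{\mathbb T}$. By Lemma 1, its restriction maximizes $\Phi_A$. ∎

### B. Symmetry breaking in a finite box

The values $t_c$ are classical; see [3] and the closed-form treatment in [19]. We need the corresponding statement for global maximizers in a finite volume.

**Proposition 4.** *If $t>t_c$, some box with all $J_e=1$ has no paramagnetic maximizer.*

*Proof.* In the Bethe case, give all spins of the paramagnetic solution a small magnetization $m$, keeping $\langle s_is_j\rangle=t$. If the box has $E$ links, $\Phi$ changes by

$$m^2\Big[\frac{Et}{1+t}-\frac N2\Big]+O(m^4).$$

The bracket is positive for large $L$ when $t>1/(z-1)$.

In the Kikuchi case, suppose that every ferromagnetic box has a paramagnetic maximizer. For a distribution $\nu$ on one plaquette, set

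$$f(\nu)=S_P+\frac12\sum_{e\subset P}\big(\beta\langle s_is_j\rangle-S_e\big)+\frac1z\sum_{i\in P}S_i .$$

Then $\Phi(b)=\sum_Pf(b_P)+O(L)$, uniformly in $b$.

The maximizer solves (3), so it is the limit of the iterates starting from $K=0$. These iterates increase. The $n$-th one is bounded by the $n$-th iterate on the infinite homogeneous lattice, and equals it at distance greater than $2n$ from the boundary. Deep inside the box, $b_P$ therefore tends to the zero-field ring $\mu$ with all $\tanh K=x$. Here $x$ is given by (4) if $t<2/z$, and $x=1$ otherwise.

Any $\nu$ invariant under the rotations and reflections of the plaquette gives compatible beliefs on the box. Letting $L\to\infty$, we obtain $f(\nu)\le f(\mu)$ for every such $\nu$. We show that this is false.

If $x=1$, then $\mu$ is uniform on the two aligned configurations, and $f(\mu)=p\beta/2$. Independent spins, each negative with small probability $\lambda$, give

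$$f=\frac{p\beta}{2}+\frac pz\,\lambda\ln\frac1\lambda+O(\lambda)>f(\mu).$$

If $x<1$, let $c=\langle s_1s_2\rangle_\mu$ and $\chi=\sum_j\langle s_1s_j\rangle_\mu$. The distribution $\nu=\mu\,(1+m\chi^{-1}\sum_is_i)$ has magnetization $m$ and the same link correlations as $\mu$. Expanding the entropies,

$$f(\nu)-f(\mu)=-\frac p2\,\kappa\,m^2+O(m^4),\qquad \kappa=\frac1\chi-\frac1{1+c}+\frac1z .$$

Using (4), one finds on the square lattice

$$c=\frac{t}{1-2t^2},\qquad \chi=\frac{1+2t}{1-2t^2},\qquad \kappa=\frac{(1-2t)(1-t-4t^2)}{4(1-t)(1+2t)},$$

and on the triangular lattice

$$c=\frac{t}{1-2t},\qquad \chi=\frac1{1-2t},\qquad \kappa=\frac{(1-3t)(1-4t)}{6(1-t)} .$$

In both cases $\kappa<0$ for $t_c<t<2/z$, so again $f(\nu)>f(\mu)$. ∎

Propositions 3 and 4 give the bounds in part (c) of the Theorem.

*Proof of part (a).* The functional depends only on the products $\beta J_e$, so every sample has a paramagnetic maximizer for all $\beta<\beta_*$. By continuity this also holds at $\beta_*$. In the Bethe case the value is explicit.

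In the Kikuchi case the maximizer is the unique solution of (3). Since $t\le t_c<2/z$, the iteration from $K=0$ stays in a fixed cube and contracts at a rate independent of the sample. The variables on links not contained in $A$ remain zero, so each step costs $O(N)$. Each term of (1) is a Lipschitz function of a bounded number of the $K_{P,e}$. Hence $O(\log(N/\delta))$ steps suffice. ∎

## IV. Magnetized islands

To use a magnetized region as a bit, we must attach a chain to a boundary site with $m_i\neq0$. The terms in (2) have opposite signs, so cancellations could in principle confine the magnetization to the interior. We exclude this by removing the plaquette fields from the site equation. For homogeneous ferromagnets, a related elimination appears in [19].

**Lemma 5.** *At a positive stationary point on $\mathbb T$, every site $j$ satisfies*

$$h_j=\frac12\sum_{e=(ij)}\Big[u(\beta J_e+\Lambda_e,\theta_{e,i})+u(\beta J_e-\Lambda_e,\theta_{e,i})\Big], \tag{7}$$

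*where $\Lambda_e=K_{P,e}-K_{P',e}$ in the Kikuchi case and $\Lambda_e=0$ in the Bethe case.*

*Proof.* Marginalizing $b_e$ gives $h_j=\theta_{e,j}+u(K_e,\theta_{e,i})$, from which the Bethe case follows.

In the Kikuchi case, let $e=(ij)$ and $e'=(jk)$ be the two links of $P$ at $j$. Flipping $s_j$ in $b_P$ gives

$$\big\langle \mathbf 1_{s_j=-1}\,e^{2K_{P,e}s_i}\big\rangle=e^{-2\theta_{P,j}}\big\langle \mathbf 1_{s_j=1}\,e^{-2K_{P,e'}s_k}\big\rangle .$$

Multiplying by the same identity with $e$ and $e'$ exchanged, we get

$$e^{4\theta_{P,j}}=\rho_e\,\rho_{e'},\qquad \rho_e=\frac{\langle \mathbf 1_{s_j=1}\,e^{-2K_{P,e}s_i}\rangle}{\langle \mathbf 1_{s_j=-1}\,e^{2K_{P,e}s_i}\rangle}.$$

The averages in $\rho_e$ involve only the spins of $e$, so they can be computed from $b_e$:

$$\ln\rho_e=2\theta_{e,j}-2u(2K_{P,e}-K_e,\ \theta_{e,i}).$$

By (2), $2K_{P,e}-K_e=\beta J_e+\Lambda_e$ and $2K_{P',e}-K_e=\beta J_e-\Lambda_e$. Now sum $\theta_{P,j}$ over the plaquettes at $j$. Each link occurs twice, so the fields $\theta_{e,j}$ cancel from the site equation in (2). What remains is (7). ∎

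**Corollary 6.** *In a box with all couplings nonzero, every magnetized maximizer has $m_o\ne0$ at some site $o$ of the bottom row.*

*Proof.* Suppose that $m_j=0$, that all neighbours of $j$ other than $i$ have zero magnetization, and that $e=(ij)$ has $J_e\neq0$. The other links at $j$ then carry no fields, and (7) becomes

$$u(\Lambda_e+\beta J_e,\theta_{e,i})=u(\Lambda_e-\beta J_e,\theta_{e,i}).$$

For $\theta\ne0$ the function $u(\cdot,\theta)$ is strictly monotone, so $\theta_{e,i}=0$. Then $\theta_{e,j}=h_j=0$, and hence $m_i=0$.

Now assume that the bottom row is unmagnetized. Apply this step to the sites $j$ row by row, from left to right, with $i$ the site above $j$. Sites outside the box have $m=0$, so on both lattices the hypothesis holds at every step. It follows that the whole box is unmagnetized. ∎

Fix a box with nonzero couplings and a magnetized maximizer. If $t>t_c$, Proposition 4 provides one with all $J_e=1$.

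Such a box exists for every $\beta>\beta_*$. Indeed, in some sample $\Phi^*$ strictly exceeds the maximum over paramagnetic beliefs. By Lemma 1 the gap is unchanged when we complete the sample to a box with zero couplings. Both maxima are continuous in $J$, so we may then perturb all the couplings to nonzero rationals in $[-1,1]$.

Attach a vertical chain of two links with $J=1$ below the site $o$. We call the resulting sample $\Omega$ the *island*, and the free end of the chain its *terminal* $a$.

Here and below, diagonal links outside the boxes get coupling zero. In our constructions each such link $(ik)$ lies in exactly one triangle $P=(ijk)$ of the sample. Together they contribute

$$\Delta_P-I_{ik}=S_P-S_{ij}-S_{jk}+S_j\le0,$$

with equality when $s_i$ and $s_k$ are independent given $s_j$. This choice constrains no other belief, so these links and triangles can be dropped when maximizing.

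Define the even function

$$\psi(m)=\max\{\Phi_\Omega(b):m_a=m\}.$$

Let $\psi^*$ be its maximum, and let $M$ be the largest value of $|m_a|$ among the maximizers of $\Omega$.

**Lemma 7.** *One has $M>0$, and there are constants $\gamma>0$ and $k\ge2$ such that*

$$\psi(\pm M)=\psi^*,\qquad \psi(m)\le\psi^*-\gamma\,(|m|-M)_+^k . \tag{8}$$

*Proof.* A pendant site $j$, attached to $i$ with $J=1$, adds $\beta\langle s_is_j\rangle+S_{ij}-S_i\le\ln(2\cosh\beta)$ to $\Phi$. Equality holds for the Boltzmann conditional distribution, which gives $m_j=t\,m_i$. So $\Omega$ has a maximizer with $m_a=t^2m_o\neq0$.

The Łojasiewicz inequality [20] states the following. If $g$ is real analytic on an open set and has a nonempty zero set $Z$, then on any compact subset $|g|\ge\gamma\operatorname{dist}(\cdot,Z)^k$ for some $\gamma>0$ and $k\ge2$.

Apply it to $g=\psi^*-\Phi_\Omega$ on the open set of positive beliefs. By Lemma 2, this set contains a compact neighbourhood of the set $Z$ of maximizers. Outside that neighbourhood $g$ is bounded away from zero, so the inequality holds for all beliefs after reducing $\gamma$. Finally, $\operatorname{dist}(b,Z)\ge(|m_a|-M)_+$. ∎

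## V. Connection to the maximum cut problem

Finding the size of a maximum cut in a cubic graph $\mathcal G$ is NP-hard [21]. Given signs $\eta$ on the edges of $\mathcal G$, let $\phi(\eta)$ be the least possible number of unsatisfied edges in the Ising model with couplings $\eta$. The maximum cut equals the number of edges minus $\phi(-1)$. We build a sample whose value $\Phi^*$ measures $\phi(\eta)$.

### A. The layout

Draw $\mathcal G$ on $\mathbb Z^2$ as follows. Put the vertices on one row. Give each vertex three columns of its own, one for each incident edge, and give each edge a row of its own. The edges become lattice paths with no common link. They meet only at common endpoints, or at crossings where both go straight. Double the drawing, so that no two vertices or crossings are adjacent. Its number of links $n$ is polynomial in the size of $\mathcal G$.

Magnify the drawing by 4 and call the new unit links *segments*. Place a terminal at the midpoint of each of the $n$ old links. The terminals cut the drawing into *tiles*, which are stars with two, three or four arms of two segments each. Every terminal belongs to two tiles.

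All segments have sign $+$, with two exceptions.

1. For each edge of $\mathcal G$, one segment in one of its two-armed tiles carries the sign $\eta$ of that edge.
2. Around each crossing we add a square of side 2, with four negative segments, as in Figure 1.

```
            a
            |
      +--x--+--x--+
      |     |     |
b-----+-----+-----+-----d
      |     |     |
      +--x--+--x--+
            |
            c
```

*Figure 1. The crossing tile, with terminals a, b, c, d. Segments marked x are negative.*

Finally, magnify by an integer $\ell$. Each segment becomes a chain of $\ell$ links. One of these links carries the sign of the segment, and the others have $J=1$.

At each terminal attach a copy of $\Omega$, perpendicular to the chain. Where the chain is vertical, use the copy obtained by exchanging the two coordinates, which is a symmetry of both lattices. Once $\ell$ exceeds a constant that depends on $\Omega$, the islands touch nothing else.

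For a tile $Q$, let $G_Q(m)$ be the maximum of $\Phi^B_Q-\sum_{a\in Q}S_a$ at given magnetizations of its terminals $a$. Islands and tiles share only terminals, and all remaining plaquettes lie inside islands. So, in both approximations, (1) gives exactly

$$\Phi^*=\max_{m\in[-1,1]^n}\Big[\sum_a\psi(m_a)+\sum_QG_Q(m)\Big]. \tag{9}$$

Let $\tau=t^\ell$. For terminals $a\ne b$ of one tile, let $\mathcal J_{ab}$ be the sum, over the paths of four segments joining them, of the product of the signs along the path. The following estimate is proved in the Appendix.

**Lemma 8.** *For $\tau\le1/2$, uniformly in $m$,*

$$G_Q(m)=G_Q(0)+\tau^4\sum_{a<b\,\in Q}\mathcal J_{ab}\,m_am_b+O(\tau^5).$$

A two-armed tile gives one bond, and a three-armed tile gives a ferromagnetic triangle. In the crossing tile, opposite terminals are joined by one positive path. Neighbouring terminals are joined by two paths of opposite sign. Hence $\mathcal J_{ac}=\mathcal J_{bd}=1$, and the other four couplings vanish. The two bonds cross without interacting at this order.

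Let $\mathcal E(m)=\sum\mathcal J_{ab}m_am_b$, summed over all tiles, and let $n_b$ be the number of nonzero bonds. In $\mathcal E$, each vertex of $\mathcal G$ has become a triangle, and each edge has become a chain of bonds whose signs multiply to $\eta$.

If a triangle is not aligned, flipping its minority spin repairs two bonds and breaks at most one. So all triangles are aligned in a ground state. Each chain then has one unsatisfied bond or none, according to the state of its edge. Therefore

$$\max_{s\in\{\pm1\}^n}\mathcal E(s)=n_b-2\phi(\eta). \tag{10}$$

### B. Proof of hardness

We first evaluate (9). For a lower bound, take $m=Ms$ with $s$ optimal in (10).

For an upper bound, take any $m$. Let $\bar m_a$ be the point of $[-M,M]$ nearest to $m_a$, and put $\xi_a=|m_a-\bar m_a|$. Each terminal has at most three bonds, and $\mathcal E$ is affine in each variable. So

$$\mathcal E(m)\le\mathcal E(\bar m)+3\sum_a\xi_a\le M^2\max_s\mathcal E(s)+3\sum_a\xi_a .$$

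By (8), the excess $\xi_a$ gains at most

$$\max_{\xi\ge0}\,(3\tau^4\xi-\gamma\xi^k)=O\big(\tau^{4k/(k-1)}\big).$$

With $\alpha=\min\{1,4/(k-1)\}$, the two bounds give

$$\Phi^*(\eta)=C_0-\Gamma\,\phi(\eta)+O(n\tau^{4+\alpha}),\qquad \Gamma=2M^2\tau^4 . \tag{11}$$

The constant $C_0=n\psi^*+\sum_QG_Q(0)+M^2\tau^4n_b$ does not depend on $\eta$. Indeed, the sign in a two-armed tile can be removed by flipping all the spins on one side of it, and this leaves $G_Q(0)$ unchanged.

Choose $\ell=C_1\lceil\log_2 n\rceil$, where the integer $C_1$ depends only on $\beta$ and $\Omega$. For $C_1$ large, the error in (11) is at most $\Gamma/(40n)$. Also $\Gamma\ge n^{-C_2}$ for a constant $C_2$.

The sample fits, with an empty margin, in a box of side $L_1$ polynomial in $n$. Arrange $r^2$ copies in a box of side $rL_1$, and set all other couplings to zero. By Lemma 1, the value of this box is $r^2\Phi^*(\eta)$ plus a constant independent of $\eta$.

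Here $N=r^2L_1^2$, so an error $N^{1-\varepsilon}$ amounts to at most $L_1^2r^{-2\varepsilon}$ per copy. This is below $\Gamma/(40n)$ for some $r$ polynomial in $n$. The assumed estimate therefore yields numbers $\hat\Phi(\eta)$ with

$$|\hat\Phi(\eta)-C_0'+\Gamma\phi(\eta)|\le\frac{\Gamma}{20n},$$

where $C_0'$ does not depend on $\eta$.

We do not need to know $C_0'$ or $\Gamma$. Let $\eta_1$ be negative on a single edge that lies on a cycle of $\mathcal G$. Then $\phi(+1)=0$, $\phi(\eta_1)=1$ and $\phi(-1)\le n$. It follows that

$$\left|\frac{\hat\Phi(+1)-\hat\Phi(-1)}{\hat\Phi(+1)-\hat\Phi(\eta_1)}-\phi(-1)\right|\le\frac{(1+n)/(10n)}{1-1/(10n)}<\frac12 .$$

So three estimates determine the maximum cut. The only couplings used are $0,\pm1$ and those of the fixed island. This proves part (b) and the last statement of part (c). ∎

The exponent in (b) is the best possible unless P = NP, by the usual cutting argument for planar systems (see [22]). In a box, setting to zero the couplings that touch every $R$-th row and column changes $\Phi^*$ by $O(\beta N/R)$. By Lemma 1 the rest splits into blocks of bounded size. For fixed $\varepsilon$, an error $\varepsilon N$ is therefore attainable in linear time.

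## VI. Conclusions

On the square and triangular lattices in zero field, with couplings in $[-1,1]$, the Bethe and Kikuchi free energies become NP-hard to compute as soon as the variational principle breaks the spin-flip symmetry in one finite sample. The exact free energy remains computable in polynomial time. The table compares the thresholds with the exact critical temperature of the pure ferromagnet.

| lattice | $T_*$, Bethe | $T_*$, Kikuchi | $T_c$, exact |
|---|---|---|---|
| square | $2/\ln2\simeq2.885$ | between $2.425$ and $2.707$ | $2.269$ |
| triangular | $2/\ln\frac32\simeq4.933$ | between $3.915$ and $4.256$ | $3.641$ |

Hardness thus begins while even the pure ferromagnet is still paramagnetic. There is also a range of temperatures in which the Kikuchi approximation is easy and the cruder Bethe approximation is NP-hard. It includes $1/3<t\le1/\sqrt8$ on the square lattice and $1/5<t\le3/13$ on the triangular one.

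The construction explains the difference from the exact model. The partition function sums over the orientations of the islands, and weak couplings hardly affect this sum. The variational principle selects the best orientation, however weak the couplings are. It therefore solves a ground state problem, and that problem need not be planar.

Two questions remain open. We have not located the Kikuchi threshold exactly; the natural guess is $\tanh\beta_*=t_c$. Also, our hard samples contain zero couplings, so the undiluted $\pm J$ model is not covered by parts (b) and (c). The results concern global optima in the worst case, and make no claim about typical samples or about finding a single fixed point of GBP.

## Appendix: Proof of Lemma 8

As in [23], we first eliminate the link correlations. Let $g_e(m_i,m_j)$ be the maximum of $\beta J_e\langle s_is_j\rangle-I_e$ at given magnetizations. It is continuous on $[-1,1]^2$. In the interior the optimal belief has coupling $\beta J_e$, the function $g_e$ is smooth, and its derivatives $u_{i\to j}=\partial g_e/\partial m_j=h_j-\theta_{e,j}$ satisfy

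$$u_{i\to j}=u\big(\beta J_e,\ \operatorname{arctanh}m_i-u_{j\to i}\big).$$

In particular $|u_{i\to j}|\le\beta$, so $g_e$ is Lipschitz.

Now $G_Q$ is the maximum of $\sum_eg_e+\sum_iS_i$ over the magnetizations of the non-terminal sites $i$. It is Lipschitz as well. Suppose that all $|m_a|<1$. The entropy has infinite slope at $\pm1$, so every optimum is interior and satisfies

$$\operatorname{arctanh}m_i=\sum_ju_{j\to i}$$

at each non-terminal site. These are the BP equations.

For a segment from $v$ to $w$, let $y_{vw}$ be the hyperbolic tangent of the message that arrives at $w$. Each link of a chain multiplies this quantity by $tJ_e$. With $\pm$ the sign of the segment,

$$y_{vw}=\pm\tau\tanh\sum_{v'\ne w}\operatorname{arctanh}y_{v'v}\qquad(v\text{ not a terminal}),$$

$$y_{aw}=\pm\tau\tanh\big(\operatorname{arctanh}m_a-\operatorname{arctanh}y_{wa}\big)\qquad(a\text{ a terminal}).$$

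Thus all $|y|\le\tau$. The sum has at most three terms, so the addition formula for $\tanh$ gives

$$y_{vw}=\pm\tau\sum_{v'\ne w}y_{v'v}\big(1+O(\tau^2)\big),\qquad y_{aw}=\pm\tau\big(m_a+O(\tau)\big),$$

with absolute constants.

Expand the message entering a terminal $a$ along the non-backtracking walks of four segments that start at $a$. No such walk meets a terminal before its last step, and none returns to $a$. A walk that ends at a terminal $b$ contributes its sign times $\tau^4m_b$, up to $O(\tau^5)$. Any other walk contributes $O(\tau^5)$. So at every optimum the message entering $a$ is

$$u_{\to a}=\tau^4\sum_{b\ne a}\mathcal J_{ab}\,m_b+O(\tau^5). \tag{12}$$

For any $m$, the function $\lambda\mapsto G_Q(\lambda m)$ is Lipschitz on $[0,1]$. Let $\lambda\in(0,1)$ be a point where it is differentiable. Freezing the inner magnetizations at an optimum gives a smooth lower bound that touches it at $\lambda$. The two derivatives therefore agree, and they equal $\sum_am_au_{\to a}$, with the messages evaluated at $\lambda m$. Inserting (12) and integrating over $\lambda$ proves the lemma. ∎
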